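# Compressed Sensing for Quaternionic Signals: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Gomes, Hartmann and Kähler that a fixed sparse quaternionic trigonometric polynomial is recovered by $\ell_1$-minimization, with high probability, from sufficiently many independent uniform samples. We obtain both their explicit probability bound for a fixed support and their sampling rate. One damped Kaczmarz iteration replaces the moment computations.

## 1 Introduction

Compressed sensing goes back to the theorem of Candès, Romberg and Tao [4] that a fixed sparse signal can be recovered by $\ell_1$-minimization from few random Fourier samples. Rauhut [10] proved a version for trigonometric polynomials with an explicit probability bound. Gomes, Hartmann and Kähler [6], motivated by color images, carried it over to quaternions. In particular, a fixed polynomial with at most $M$ non-zero coefficients out of $d$ is recovered from $N\ge CM\log(d/\epsilon)$ independent uniform samples with probability at least $1-\epsilon$. All three papers expand a dual certificate in a Neumann series and estimate high moments by sums over set partitions. Over the quaternions these computations are long and delicate, since the factors do not commute.

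The closest simpler method is the golfing scheme of Gross [7], applied to sparse vectors by Candès and Plan [3] (see [8] for a recent refinement in phase retrieval). It builds an approximate certificate from independent batches of samples. The proof in [3] uses four concentration estimates, which rest on the scalar, vector and matrix Bernstein inequalities, together with a schedule of batch sizes and a rule for discarding bad batches. It gives failure probability $5/d+e^{-u}$ for $N\ge C(1+u)M\log d$, which does not imply the rate above for all $\epsilon$. Restricted isometry bounds, including the recent one in [2], cost an additional factor $\log (2M)$.

We keep Gross's idea of correcting a residual with fresh samples, but use one sample at a time. The result is a damped form of the randomized Kaczmarz iteration [12]. Two choices make its analysis short. First, the damping depends on the size of the residual, so that a single energy inequality controls the certificate both on and off the support. Second, we append an identity matrix to the sign vector, so that no separate estimate for a Gram matrix is needed. Apart from Markov's inequality, the only probabilistic tool is a martingale inequality, which we prove in Sect. 2.

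This yields the main theorem of [6], Theorem 3.1 there, with its exact constants, as well as its simplified form, Theorem 3.2. No result of [6] is used. The separate bound for randomly chosen supports in [6, Theorem 3.3] is not treated here.

## 2 Preliminaries

Let $\mathbb H$ be the algebra of quaternions, with imaginary units $\mathbf I,\mathbf J,\mathbf K$. We have $\overline{pq}=\bar q\,\bar p$ and $|pq|=|p||q|$. For $q\neq0$ put $\operatorname{sgn}q=q/|q|$.

### 2.1 Quaternionic Matrices

Let $A^*$ denote the conjugate transpose of $A$, so that $(AB)^*=B^*A^*$. Matrices of a given size form a real Euclidean space with

$$\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B),\qquad \|A\|^2=\sum_{j,k}|A_{jk}|^2 .$$

We use this norm for rows and columns too. Note that $\langle A,B^*C\rangle=\langle BA,C\rangle$ and, by the Cauchy–Schwarz inequality, $\|AB\|\le\|A\|\|B\|$.

### 2.2 A Martingale Inequality

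The following lemma is a vector version of an inequality of Delyon [5]. The use of $\cosh$ to avoid any dependence on the dimension is an idea of Pinelis [9]. We write $\mathbb E_{i-1}$ for the conditional expectation given the first $i-1$ steps.

**Lemma 2.1** *Let $D_1,\dots,D_N$ be bounded martingale differences in a real Euclidean space. Suppose that for a constant $v>0$, almost surely,*

$$\sum_{i=1}^N\left(\|D_i\|^2+2\,\mathbb E_{i-1}\|D_i\|^2\right)\le 3v .$$

*Then $\mathbb P(\|D_1+\dots+D_N\|\ge t)\le 2e^{-t^2/(2v)}$ for all $t>0$.*

*Proof* For real $\tau$ we have

$$e^{\tau-\tau^2/6}\le 1+\tau+\tau^2/3, \tag{2.1}$$

because $\log(1+\tau+\tau^2/3)-\tau+\tau^2/6$ vanishes at $0$ and its derivative $\tau^3/(9+9\tau+3\tau^2)$ has the sign of $\tau$. We claim that for vectors $u,w$

$$e^{-\|w\|^2/6}\cosh\|u+w\|\le\Big(1+\frac{\|w\|^2}{3}\Big)\cosh\|u\|+\frac{\sinh\|u\|}{\|u\|}\langle u,w\rangle , \tag{2.2}$$

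where the last term is $0$ if $u=0$.

Suppose first that $u=\alpha\omega$ and $w=\tau\omega$ for a unit vector $\omega$ and $\alpha\ge0$. Then (2.2) follows on multiplying (2.1) at $\pm\tau$ by $e^{\pm\alpha}/2$ and adding. In general, fix $\|u\|$ and $\|w\|$. The right side of (2.2) is affine in $\langle u,w\rangle$. The left side is convex in it, since $\cosh\sqrt y=\sum_k y^k/(2k)!$ is convex for $y\ge0$. It therefore suffices to check the endpoints $\langle u,w\rangle=\pm\|u\|\|w\|$, which is the case just treated.

Put $S_i=D_1+\dots+D_i$ and $\lambda=t/v$. By (2.2) with $u=\lambda S_{i-1}$ and $w=\lambda D_i$, and by $1+y\le e^y$, the sequence

$$\cosh(\lambda\|S_i\|)\exp\Big(-\frac{\lambda^2}{6}\sum_{k\le i}\big(\|D_k\|^2+2\,\mathbb E_{k-1}\|D_k\|^2\big)\Big)$$

is a supermartingale starting at $1$. Hence $\mathbb E\cosh(\lambda\|S_N\|)\le e^{\lambda^2v/2}$. Markov's inequality gives the bound $2e^{-\lambda t+\lambda^2v/2}=2e^{-t^2/(2v)}$. $\square$

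## 3 Sparse Sampling of Quaternionic Signals

### 3.1 The Setting

For $\rho\in\mathbb N_0$ let $\Lambda=[-\rho,\rho]^2\cap\mathbb Z^2$ and $d=|\Lambda|=(2\rho+1)^2$. For $j=(k,l)\in\Lambda$ and $z=(x,y)\in[0,2\pi]^2$ put $\Psi_j(z)=e^{\mathbf Ikx}e^{\mathbf Jly}$. Then

$$\overline{\Psi_j(z)}\Psi_{j'}(z)=e^{-\mathbf Jly}e^{\mathbf I(k'-k)x}e^{\mathbf Jl'y}.$$

Integrating first in $x$ and then in $y$, we find for uniformly distributed $z$ that

$$\mathbb E\,\overline{\Psi_j(z)}\Psi_{j'}(z)=\delta_{jj'},\qquad |\Psi_j(z)|=1. \tag{3.1}$$

For $c\in\mathbb H^\Lambda$ write $f_c=\sum_j\Psi_jc_j$ and $\|c\|_1=\sum_j|c_j|$. Let $\Pi_\rho(M)$ be the set of those $f_c$ for which $c$ has at most $M$ non-zero entries. Given samples of $f=f_c$ at $z_1,\dots,z_N$, basis pursuit is the problem

$$\min_{c'\in\mathbb H^\Lambda}\|c'\|_1\quad\text{subject to}\quad f_{c'}(z_i)=f(z_i),\quad i=1,\dots,N. \tag{3.2}$$

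By *failure* we mean that $c$ is not the unique minimizer of (3.2).

### 3.2 Recovery by Basis Pursuit

In the next three statements $M,N\in\mathbb N$, the polynomial $f\in\Pi_\rho(M)$ is fixed, and $z_1,\dots,z_N$ are independent and uniform on $[0,2\pi]^2$. We put $\theta=N/M$.

Let $S_2(n,k)$ be the number of partitions of an $n$-element set into $k$ blocks of size at least two, and let

$$G_n(\theta)=\theta^{-n}\sum_{k=1}^{\lfloor n/2\rfloor}S_2(n,k)\theta^k .$$

**Theorem 3.1** ([6, Theorem 3.1]) *Let $n,K_1,\dots,K_n\in\mathbb N$, $\beta>0$ and $0<\kappa<1$ satisfy*

$$a:=\sum_{m=1}^n\beta^{n/K_m}<1,\qquad \frac{\kappa}{1-\kappa}\le\frac{1-a}{1+a}M^{-3/2}. \tag{3.3}$$

*Then*

$$\mathbb P(\text{failure})\le d\beta^{-2n}\sum_{m=1}^nG_{2mK_m}(\theta)+\kappa^{-2}MG_{2n}(\theta). \tag{3.4}$$

The condition $\kappa<1$ is implicit in the statement in [6] and explicit in (4.10) there. Our $S_2(n,k)$ are the associated Stirling numbers, as in the proof in [6]. The ordinary Stirling numbers are at least as large, so (3.4) holds for them too.

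**Theorem 3.2** ([6, Theorem 3.2], with $C=15$) *If $0<\epsilon<1$ and $N\ge 15M\log(d/\epsilon)$, then $\mathbb P(\text{failure})\le\epsilon$.*

Both theorems will follow from one estimate.

**Proposition 3.3** *For every $0<s\le 1/2$,*

$$\mathbb P(\text{failure})\le 2d\,e^{-(1-s)^2\theta/2}+12\sqrt M\,e^{-s^2\theta/2}. \tag{3.5}$$

## 4 Proof of the Main Theorems

The zero polynomial is always recovered, so let $T=\operatorname{supp}c$ be non-empty. Let $\sigma$ be the column $(\operatorname{sgn}c_j)_{j\in T}$ and $\psi_i$ the row $(\Psi_j(z_i))_{j\in T}$. For $0<t<1$ define the $|T|\times(|T|+1)$ matrix

$$W_0=\big(\sqrt t\,\sigma\ \big|\ \sqrt{1-t}\,I_T\big),$$

where $I_T$ is the identity matrix. Note that $\|W_0\|^2=|T|\le M$.

We begin with a deterministic lemma, a variant of the duality lemmas in [3, 4, 7].

**Lemma 4.1** *Suppose that there are rows $Y_1,\dots,Y_N\in\mathbb H^{|T|+1}$ such that*

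(i) *the matrix $R=W_0-\sum_i\psi_i^*Y_i$ satisfies $\|R\|<1-t$;*

(ii) *the rows $P_j=\sum_i\overline{\Psi_j(z_i)}\,Y_i$ satisfy $\|P_j\|<t$ for all $j\notin T$.*

*Then $c$ is the unique minimizer of (3.2).*

*Proof* Let $c+h$ be feasible, with $h\ne0$. Then $\sum_{j\in\Lambda}\bar h_jP_j=\sum_i\overline{f_h(z_i)}\,Y_i=0$. The $P_j$ with $j\in T$ are the rows of $W_0-R$, so

$$h_T^*W_0=h_T^*R-\sum_{j\notin T}\bar h_jP_j .$$

By the concavity of the square root, and then by (i), (ii) and $h\neq 0$,

$$
\begin{aligned}
t|h_T^*\sigma|+(1-t)\|h_T\|&\le\big(t|h_T^*\sigma|^2+(1-t)\|h_T\|^2\big)^{1/2}\\
&=\|h_T^*W_0\|<(1-t)\|h_T\|+t\|h_{T^c}\|_1 .
\end{aligned}
$$

Thus $|h_T^*\sigma|<\|h_{T^c}\|_1$, and

$$\|c+h\|_1\ge\operatorname{Re}\big((c_T+h_T)^*\sigma\big)+\|h_{T^c}\|_1\ge\|c\|_1-|h_T^*\sigma|+\|h_{T^c}\|_1>\|c\|_1. \qquad\square$$

We construct the rows $Y_i$ in one pass through the samples. Given $0<s\le1/2$, set

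$$t=1-s/6,\qquad L=(1-s)\theta .$$

Writing $r_i=\|W_i\|/\sqrt M$, define for $i=1,\dots,N$

$$Y_i=\frac{\psi_iW_{i-1}}{M(1+Lr_{i-1})},\qquad W_i=W_{i-1}-\psi_i^*Y_i. \tag{4.1}$$

Then $R=W_N$ and $r_0\le1$, and $W_{i-1}$ depends only on $z_1,\dots,z_{i-1}$. The progress made in step $i$ is measured by

$$\xi_i=\frac{\|\psi_iW_{i-1}\|^2}{M\|W_{i-1}\|^2},$$

with $\xi_i=1/M$ if $W_{i-1}=0$. By (3.1) we have $\|\psi_i\|^2\le M$ and $\mathbb E\,\psi_i^*\psi_i=I_T$. Therefore

$$0\le\xi_i\le1,\qquad\mathbb E_{i-1}\xi_i=1/M. \tag{4.2}$$

**Lemma 4.2** *For every choice of the sampling points and every $i$,*

$$\|Y_i\|^2\le\frac{\xi_i}{L^2},\qquad \|Y_i\|^2\le\frac{r_{i-1}-r_i}{L},\qquad r_i^2e^{Lr_i}\le e^{-\xi_i}\,r_{i-1}^2e^{Lr_{i-1}}. \tag{4.3}$$

*Proof* Write $r=r_{i-1}$. If $r=0$, then $Y_i=0$ and $r_i=0$, so assume $r>0$. By definition,

$$\|Y_i\|^2=\frac{\xi_i\,r^2}{(1+Lr)^2}, \tag{4.4}$$

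which gives the first inequality. Next we have

$$\langle W_{i-1},\psi_i^*Y_i\rangle=\langle\psi_iW_{i-1},Y_i\rangle=M(1+Lr)\|Y_i\|^2,\qquad\|\psi_i^*Y_i\|^2\le M\|Y_i\|^2 .$$

Expanding $\|W_i\|^2$ therefore yields the energy inequality

$$r_i^2\le r^2-(1+2Lr)\|Y_i\|^2. \tag{4.5}$$

Hence $2Lr\|Y_i\|^2\le r^2-r_i^2\le2r(r-r_i)$, which is the second inequality. Finally, bound $r_i^2$ by (4.5) and $1-y\le e^{-y}$, and bound $e^{Lr_i}$ by the second inequality. This gives

$$r_i^2e^{Lr_i}\le r^2e^{Lr}\exp\Big(-\frac{1+2Lr+L^2r^2}{r^2}\|Y_i\|^2\Big).$$

By (4.4) the last exponent is exactly $-\xi_i$. $\square$

### 4.1 Analysis of the Residual $W_N$

**Lemma 4.3** *We have $\mathbb P(\|W_N\|\ge1-t)\le12\sqrt M\,e^{-s^2\theta/2}$.*

*Proof* Iterating the third inequality in (4.3) gives $\|W_N\|^2\le M\exp(L-\sum_i\xi_i)$. By (4.2),

$$\mathbb E_{i-1}e^{-s\xi_i}\le\mathbb E_{i-1}\big(1-s\xi_i+\tfrac12s^2\xi_i\big)\le e^{-(s-s^2/2)/M}.$$

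Consequently

$$\mathbb E\|W_N\|^{2s}\le M^se^{sL-(s-s^2/2)\theta}=M^se^{-s^2\theta/2}.$$

By Markov's inequality the probability in question is at most $(6/s)^{2s}M^se^{-s^2\theta/2}$. The factor $(6/s)^{2s}M^s$ increases on $(0,1/2]$ and equals $12\sqrt M$ at $s=1/2$. $\square$

### 4.2 Analysis of the Rows $P_j$

**Lemma 4.4** *For $j\notin T$ we have $\mathbb P(\|P_j\|\ge t)\le2e^{-(1-s)^2\theta/2}$.*

*Proof* The row $P_j$ is the sum of the rows $D_i=\overline{\Psi_j(z_i)}\,Y_i$. Since $j\notin T$, (3.1) gives $\mathbb E\,\overline{\Psi_j(z_i)}\psi_i=0$, so $\mathbb E_{i-1}D_i=0$ by (4.1). Moreover $\|D_i\|=\|Y_i\|$. By (4.2) and the first two inequalities in (4.3),

$$\sum_i\|D_i\|^2\le\frac1L,\qquad\sum_i\mathbb E_{i-1}\|D_i\|^2\le\frac{\theta}{L^2}.$$

The claim follows from Lemma 2.1 with

$$v=\frac{L+2\theta}{3L^2}=\frac{1-s/3}{(1-s)^2\theta}\le\frac{t^2}{(1-s)^2\theta}. \qquad\square$$

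### 4.3 Proof of Proposition 3.3

By Lemma 4.1, failure implies that $\|W_N\|\ge1-t$ or that $\|P_j\|\ge t$ for some $j\notin T$. Lemmas 4.3 and 4.4 and the union bound give (3.5). $\square$

### 4.4 Proof of Theorem 3.1

It remains to compare (3.5) with (3.4). We first dispose of two degenerate cases by a standard argument (cf. [1]).

**Lemma 4.5** *If $N\ge d$, or if $M=1$ and $N\ge2$, then $\mathbb P(\text{failure})=0$.*

*Proof* A non-zero trigonometric polynomial is real-analytic, so it vanishes only on a null set. Hence each new sample almost surely lowers the dimension of the right $\mathbb H$-vector space of those $h$ for which $f_h$ vanishes at all previous samples, unless that space is already $\{0\}$. For $N\ge d$, therefore, $c$ is almost surely the only feasible point.

Now let $T=\{j_0\}$ and $N\ge2$. In Lemma 4.1 take $Y_i=\psi_iW_0/N$. For every $t$ we then have $R=0$ and $\|P_j\|=|N^{-1}\sum_ig_j(z_i)|$, where $g_j=\overline{\Psi_j}\Psi_{j_0}$. For $j\neq j_0$ the function $g_j$ has modulus one and mean zero, so it is not constant. Thus almost surely $g_j(z_1)\ne g_j(z_2)$, which forces $\|P_j\|<1$. Lemma 4.1 applies with $t$ close to $1$. $\square$

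Of the sum defining $G_{2p}$ we need only the last term.

**Lemma 4.6** *For $p\in\mathbb N$ and $b>0$ we have $G_{2p}(\theta)\ge\frac43\,b^{2p}e^{-b^2\theta/2}$.*

*Proof* The number of pairings of $2p$ points satisfies

$$S_2(2p,p)=\frac{(2p)!}{2^pp!}\ge\frac43\Big(\frac{2p}{e}\Big)^p .$$

For $p=1$ this says $e\ge8/3$. For $p\ge2$, Stirling's bounds $1\le k!\,(e/k)^k/\sqrt{2\pi k}\le e^{1/(12k)}$ (see [11]) give it with the larger constant $\sqrt2\,e^{-1/24}$. Now use $G_{2p}(\theta)\ge S_2(2p,p)\theta^{-p}$ and $(2p/e)^p=\max_{y>0}y^pe^{-y/2}$, taking $y=b^2\theta$. $\square$

We can also move a constant between the two terms of (3.5). For $\gamma\ge1$ and $0<s\le1/2$,

$$\mathbb P(\text{failure})\le\frac{2d}{\gamma}\,e^{-(1-s)^2\theta/2}+12\gamma\sqrt M\,e^{-s^2\theta/2}. \tag{4.6}$$

Indeed, let $\eta=2\theta^{-1}\log\gamma$. If $\eta\ge s$, then $s^2\theta/2\le\log\gamma$ and the second term exceeds $1$. Otherwise apply (3.5) with $s-\eta$ in place of $s$, and use $(1-s+\eta)^2\ge(1-s)^2+\eta$ and $(s-\eta)^2\ge s^2-\eta$.

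Let $F_1$ and $F_2$ be the two terms on the right of (3.4). We may assume $F_1+F_2<1$. Since $F_2\ge\theta^{-n}$, this implies $N>M$. By Lemma 4.5 we may then assume $M\ge2$ and $N<d$. Choose

$$s=\min\{1/2,\ (1-a)^{1/n}\}.$$

Then

$$\sum_{m=1}^n(1-s)^m\ge\sum_{m=1}^n(1-s)s^{m-1}=1-s^n\ge a=\sum_{m=1}^n\beta^{n/K_m}.$$

So for some $m$ we have $\beta^{n/K_m}\le(1-s)^m$, that is, $\beta^{2n}\le(1-s)^{2mK_m}$. Lemma 4.6 with $p=mK_m$ and $b=1-s$ gives

$$F_1\ge\tfrac43\,d\,e^{-(1-s)^2\theta/2}. \tag{4.7}$$

*Case 1: $s<1/2$.* Here $1-a=s^n$ and $a>1/2$, so (3.3) gives $\kappa\le\frac23s^nM^{-3/2}$. By Lemma 4.6 with $p=n$ and $b=s$, and since $M\ge2$,

$$F_2\ge3M^4e^{-s^2\theta/2}\ge18\sqrt M\,e^{-s^2\theta/2}.$$

Together with (4.7), inequality (4.6) with $\gamma=3/2$ shows that $\mathbb P(\text{failure})\le F_1+F_2$.

*Case 2: $s=1/2$.* From (4.7) and $F_1<1$ we get $\theta>8\log(4d/3)$. Hence $d>N\ge2\theta>16\log(4d/3)$, which excludes $d=1,9,25,49$. Since $d$ is an odd square, $d\ge81$ and $\theta>8\log108>36$. As $M<d/\theta$, it follows that $\sqrt M<d/\sqrt{d\theta}<d/54$. Now (4.6) with $\gamma=3$ gives

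$$\mathbb P(\text{failure})\le\big(\tfrac23d+36\sqrt M\big)e^{-\theta/8}\le\tfrac43\,d\,e^{-\theta/8}\le F_1 .$$

In both cases (3.4) holds. $\square$

### 4.5 Proof of Theorem 3.2

If $d=1$, one sample determines $f$. Otherwise $d\ge9$. Replacing $M$ by $\min\{M,d\}$, we may assume $M\le d$, so that $12\sqrt M\le4d$. Proposition 3.3 with $s=1/2$ gives

$$\mathbb P(\text{failure})\le6d\,e^{-\theta/8}\le6d\,(\epsilon/d)^{15/8}\le6\cdot9^{-7/8}\epsilon<\epsilon. \qquad\square$$

## 5 Applications

The proof of Proposition 3.3 uses nothing about the atoms except (3.1). It therefore applies to other bounded orthonormal systems.

**Corollary 5.1** *Let $\Psi_1,\dots,\Psi_d$ be measurable functions on a probability space with values in $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, such that $\mathbb E\,\overline{\Psi_j}\Psi_{j'}=\delta_{jj'}$ and $|\Psi_j|\le B$. Fix $c\in\mathbb F^d$ with at most $M$ non-zero entries, where $1\le M\le d$, and draw $N$ sampling points independently from the underlying measure. Then (3.5) holds for basis pursuit over $\mathbb F$ with $\theta=N/(B^2M)$. In particular, for $0<\epsilon<1$ the vector $c$ is recovered with probability at least $1-\epsilon$ whenever*

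$$N\ge8B^2M\log(14d/\epsilon).$$

*Proof* Replace $M$ by $B^2M$ in the definitions of $Y_i$ and $\xi_i$, and keep $r_i=\|W_i\|/\sqrt M$. Since $\|\psi_i\|^2\le B^2M$, we have $0\le\xi_i\le1$ and $\mathbb E_{i-1}\xi_i=1/(B^2M)$. Relations (4.4) and (4.5), and hence (4.3), hold with $B\|Y_i\|$ in place of $\|Y_i\|$. As $\|D_i\|\le B\|Y_i\|$, Lemmas 4.3 and 4.4 follow as before. For the last assertion take $s=1/2$ and use $\sqrt M\le d$. $\square$

For example, a color image with $q\times q$ pixels can be viewed as an $\mathbb H$-valued function on $(\mathbb Z/q\mathbb Z)^2$. The discrete atoms $e^{2\pi\mathbf Ikx/q}e^{2\pi\mathbf Jly/q}$, $0\le k,l<q$, satisfy the hypotheses with $B=1$ and $d=q^2$. A fixed image with at most $M$ non-zero coefficients in this basis is therefore recovered, with probability at least $1-\epsilon$, from $N\ge8M\log(14q^2/\epsilon)$ pixels drawn independently and uniformly.
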